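\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\port}{\mathrm{port}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Covering Locally in Polylogarithmic Depth:\\ The Greedy Guarantee without the Greedy Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation guarantees for graph neural networks (GNNs) are often obtained by simulating a classical algorithm step by step. For multipoint-relay selection, a set cover problem on the two-hop ball of a node, Loevenich et al.\ simulate the greedy rule and obtain ratio $1+\ln\Delta_2$ at depth $O(\Delta)$, using width $O(c_{\max}\Delta)$ when relays have costs. Here $\Delta$ is the maximum degree, $\Delta_2$ the largest set size and $c_{\max}$ the largest cost. We keep the ratio and reduce the depth exponentially. For polynomially bounded costs, a deterministic GNN attains it at depth $O(\log^2\Delta)$ and polylogarithmic width, or at polylogarithmic depth and constant width. With random bits, depth $O(\log^2\Delta)$ and constant width suffice together. The ratio is in fact at most $\HH(\Delta_2)+\eps$, where $\HH$ is the harmonic number and $\eps>0$ is any constant. The randomized selector also gives an expected $(\HH(\Delta+1)+\eps)$-approximation of weighted dominating set in $O(\log^2\Delta)$ \textsc{congest} rounds, where earlier algorithms of that speed lose a factor $1+\eps$. Conversely, reproducing the greedy's output with $b$ bits per node takes depth $\Omega(\sqrt{\Delta/b})$.
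\end{abstract}

\section{Introduction}
A constructive guarantee for a GNN usually fixes a sequential algorithm and spends a few layers on each of its steps. The network then inherits the algorithm's running time along with its approximation ratio. We ask how much depth the ratio alone requires.

Our setting is the multipoint-relay (MPR) problem of the OLSRv2 routing protocol, in which a node buys a cheap set of neighbors that reaches everything two hops away. Loevenich et al.~\cite{source} show that a one-hop view is too small for this task, and that on the two-hop ball a GNN can run the greedy of Chv\'atal~\cite{chvatal}. Their Theorems~1 and~2 give ratio $1+\ln\Delta_2$ at depth $O(\Delta)$, with width $O(1)$ for unit costs and $O(c_{\max}\Delta)$ for general costs.

Known parallel algorithms do not preserve this ratio at low depth. They buy sets whose cost-effectiveness is within a factor $1+\eps$ of the best, or they round a $(1+\eps)$-approximate linear program. Either way the loss is $\eps\ln\Delta_2$. Making it constant requires $\eps=O(1/\log\Delta_2)$, which costs at least one more logarithmic factor in the known bounds. We avoid this by running a single mirror descent through all price levels of the greedy without restarting it. Its errors telescope, so each optimal relay pays for them a constant number of times in total.

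We make three contributions. First, we show that a narrow network reproducing the greedy has polynomial depth, so any exponential improvement must change the algorithm (Proposition~\ref{prop:barrier}). Second, we construct a deterministic network with the same ratio and depth $O(\log^2\Delta)$, together with a width--depth trade-off that stays polylogarithmic at constant width (Theorem~\ref{thm:main}). Third, with random bits we obtain both bounds at once, and the selector runs unchanged on general networks (Theorem~\ref{thm:rand}).

\section{Local Set Cover at the Two-Hop Horizon}
We keep the setting of \cite{source}. A center $v$ lies in a graph of maximum degree at most $\Delta$. Its neighbors $N_1$ are the \emph{candidates}, and the nodes $N_2$ at distance exactly two are the \emph{terminals}. A candidate $x$ covers the set $\cov(x)$ of adjacent terminals and has cost $c(x)\in\{1,\dots,c_{\max}\}$. An \emph{MPR set} is a set of candidates covering $N_2$, and $\opt$ is the least cost of one. We assume $N_2\ne\emptyset$ when stating ratios, and write $\Delta_2=\max_x|\cov(x)|$ and $\HH(k)=\sum_{j\le k}1/j$. Unit costs give the cardinality objective.

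The network receives the two-hop ball with node types, costs and port numbers. In one layer, every vertex takes the sum or maximum of messages from its neighbors and updates its state; messages and updates are computed by ReLU networks. \emph{Depth} is the number of layers, \emph{width} is the number of integer channels per vertex, and \emph{precision} is the number of bits per channel. Each candidate reads its decision from its final state. Section~\ref{sec:model} gives the details.

Let $D=2^L$ be the least power of two with $D\ge\max\{2,\Delta,c_{\max}\}$. In the regime $c_{\max}=\Delta^{O(1)}$ of \cite{source}, $L=O(\log\Delta)$. For a vector $z$ indexed by candidates, put
\[
c\cdot z=\sum_x c(x)z_x,\qquad z(t)=\sum_{x:\,t\in\cov(x)}z_x ,
\]
and call $z(t)$ the \emph{load} of terminal $t$. Throughout, $\eps\in(0,1/6]$ is fixed, and hidden constants may depend on it.

\section{What a Shallow GNN Can Decide about a Local Cover}
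Complete proofs are in the supplement. Let $\mathcal G$ be the rule simulated in Theorem~1 of \cite{source}. It repeatedly selects the candidate with the most uncovered terminals, breaking ties by the protocol's willingness parameter and then by largest port.

\begin{proposition}[Simulation barrier]\label{prop:barrier}
Suppose a deterministic message-passing network of depth $T\ge1$, with $b\ge1$ bits of state per vertex, outputs the selection of $\mathcal G$ on every unit-cost instance of maximum degree at most $\Delta$. Then $T>\sqrt{\Delta/(8b)}$.
\end{proposition}

\noindent\emph{Proof idea.} On a path of candidates, one terminal at the left end determines the greedy's choice at the right end. With many long paths, this information can neither travel along them in time nor fit through the center.\hfill$\square$

\begin{theorem}[Shallow constructive guarantee]\label{thm:main}
For all $\Delta$ and $c_{\max}$ and every integer $1\le\omega\le L^8$, there is a deterministic message-passing GNN with port numbering, width $O(\omega)$, depth $O(L^{10}/\omega)$ and $O(L)$-bit precision that at every center outputs an MPR set of cost at most
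\[
\min\{\HH(\Delta_2)+\eps,\ 1+\ln\Delta_2\}\cdot\opt .
\]
No message leaves the two-hop ball. In particular, for $c_{\max}=\Delta^{O(1)}$ one can have depth $O(\log^2\Delta)$ at width $O(\log^8\Delta)$, or depth $O(\log^{10}\Delta)$ at width $O(1)$.
\end{theorem}

\noindent\emph{Proof idea.} A price per terminal rises geometrically over $O(L)$ rounds. Each round has three steps. \emph{(i)~Trimming} fractionally buys the candidates that are far too cheap at the current price, which makes the remaining objective smooth. \emph{(ii)~Descent} continues mirror descent on that objective from where the previous round stopped. \emph{(iii)~Rounding} makes the purchase integral one bit at a time, with the center choosing among polylogarithmically many sign patterns. A potential argument charges each optimal relay $\HH(\Delta_2)+\eps$ times its cost.\hfill$\square$

\begin{remark}
As in \cite{source}, depth counts message-passing layers. Our update networks do arithmetic on $O(L)$-bit numbers and have internal depth $L^{O(1)}$, whereas theirs have constant internal depth. Charging every internal ReLU layer as a full layer multiplies our depth by $L^{O(1)}$. So even with layers of constant size, constant width and polylogarithmic depth suffice for both objectives.
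\end{remark}

\begin{theorem}[Randomized constructive guarantee]\label{thm:rand}
\emph{(a)} If candidates may draw $O(L)$ fresh random bits per layer, a GNN of width $O(1)$, depth $O(L^2)$ and $O(L)$-bit precision always outputs an MPR set and attains the ratio of Theorem~\ref{thm:main} in expectation.

\emph{(b)} Consider any set cover instance whose set sizes, element frequencies and positive integer costs are at most a known bound $D\ge2$, and let $k$ be the largest set size. On its incidence graph, with no center, $O(\log^2D)$ rounds of $O(\log D)$-bit messages compute a cover of expected cost at most $(\HH(k)+\eps)\opt$. In particular, dominating set with integer weights in $[1,\Delta^{O(1)}]$ has an expected $(\HH(\Delta+1)+\eps)$-approximation in $O(\log^2\Delta)$ \textsc{congest} rounds.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Result & Costs & Depth & Width & Type\\
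\midrule
\cite{source}, Theorem 1 & unit & $O(\Delta)$ & $O(1)$ & deterministic\\
\cite{source}, Theorem 2 & weighted & $O(\Delta)$ & $O(c_{\max}\Delta)$ & deterministic\\
Theorem~\ref{thm:main} & weighted & $O(\log^2\Delta)$ & $O(\log^8\Delta)$ & deterministic\\
Theorem~\ref{thm:main} & weighted & $O(\log^{10}\Delta)$ & $O(1)$ & deterministic\\
Theorem~\ref{thm:rand} & weighted & $O(\log^2\Delta)$ & $O(1)$ & randomized\\
\bottomrule
\end{tabular}
\caption{Networks with ratio $1+\ln\Delta_2$ and $O(\log\Delta)$-bit precision, for $c_{\max}=\Delta^{O(1)}$.}
\end{table}

\section{A Warm-Started Selector}\label{sec:selector}
Both theorems use the same selector. Its parameters are
\[
Q=\lceil 8/\eps\rceil,\qquad \gamma=\frac1{5Q^2},\qquad \delta=\frac{\gamma^2}{2},\qquad \lambda_i=\frac{(1+\delta)^i}{D}.
\]
Let $R$ be the least $i$ with $\lambda_i\ge D$, and let $\zeta$ be the largest power of two that is at most $1/(5QRD^3)$. Put $K=\lceil6\ln(1/\zeta)\rceil$ and $J=\log_2(4/\zeta)$. Each of $R$, $K$ and $J$ is $\Theta(L)$.

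The selector maintains the set $U_i$ of uncovered terminals and a vector $z^i$ in the box $\mathcal Z=[\zeta,1]^{N_1}$. Initially $U_0=N_2$ and $z^0=\zeta\mathbf 1$. Round $i=1,\dots,R$ works at price $\lambda=\lambda_i$ on $U=U_{i-1}$.

\paragraph{(i) Trimming.} Start with $s=\zeta\mathbf 1$. Call $t\in U$ \emph{open} while $s(t)<2$. Call $x$ \emph{overloaded} while it covers more than $16c(x)/\lambda$ open terminals. For $\log_2(2/\zeta)$ iterations, all overloaded candidates simultaneously double $s_x$. Afterwards set $w_t=\lambda e^{-s(t)}$ for open $t$, and $w_t=0$ for all other terminals.

\paragraph{(ii) Descent.} Starting from $z^{i-1}$, apply the update
\begin{equation}\label{eq:update}
z_x^+=\mathrm{clip}_{[\zeta,1]}\Big(z_x\,e^{(a_x-1)/6}\Big),\qquad
a_x=\frac1{c(x)}\sum_{t\in\cov(x)}w_te^{-z(t)},
\end{equation}
$K$ times, and call the result $z^i$. Each stored iterate lies in $\mathcal Z$ and is coordinatewise within $\iota=\zeta^2/(40K)$ of the exact update of the previous stored iterate.

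\paragraph{(iii) Rounding.} Each candidate computes a multiple $q^i_x\in[0,1]$ of $2^{-J}$ with
\begin{equation}\label{eq:q}
1-e^{-s_x-z^i_x}\ \le\ q^i_x\ \le\ s_x+z^i_x+\zeta .
\end{equation}
To do so, it approximates the left side within $\zeta/4$, adds $\zeta/4$, rounds up and caps at $1$. The vector $q^i$ is then rounded to a set $M_i$, which is bought, and $U_i$ is what remains uncovered. The randomized selector includes each $x$ independently with probability $q_x^i$. The deterministic selector uses Lemma~\ref{lem:round}.

\medskip
After round $R$, every terminal of $U_R$ buys its cheapest covering candidate. The output is therefore always an MPR set. If $\Delta_2\le1$, which the center detects with two aggregations, only this last step is used, applied to all terminals; it is then optimal.

\section{Related Work}
The link between port-numbered GNNs and distributed approximation is due to Sato et al.~\cite{sato}, who also introduced random features for covering problems~\cite{satorand}. Loukas~\cite{loukas} derives depth--width lower bounds from communication arguments. Proposition~\ref{prop:barrier} uses the parallel-paths construction of Peleg and Rubinovich~\cite{peleg}. The closest work is \cite{source}, whose two constructive theorems we improve.

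Parallel versions of the greedy attain ratio $(1+\eps)\HH(\Delta_2)$~\cite{brs,bpt,ddlm}. With small messages, Kuhn, Moscibroda and Wattenhofer~\cite{kmw} obtain an expected $(1+\eps)(1+\ln(\Delta+1))$-approximation of dominating set in $O(\eps^{-4}\log^2\Delta)$ rounds. Diakonikolas and Kornowski~\cite{dk} recently solved $m\times n$ covering programs to accuracy $\eps$ with $O(\eps^{-1}\log n\log(mn/\eps))$ matrix--vector products. At the accuracy $\eps=1/\log\Delta$ needed for a constant additive loss, these two bounds become $O(\log^6\Delta)$ and, on a two-hop ball, $O(\log^3\Delta)$. We know of no earlier small-message algorithm with ratio $\ln\Delta+O(1)$ in $O(\log^2\Delta)$ rounds, even a randomized one.

Among deterministic algorithms, Deurer, Kuhn and Maus~\cite{dkm} reach $(1+\eps)(1+\ln(\Delta+1))$ through network decomposition or in time nearly linear in $\Delta$. Faour et al.~\cite{faour} reach ratio $O(\log\Delta)$ in $\widetilde O(\log^3\Delta+\log^*n)$ rounds. Both work on general networks, while our deterministic selector uses the center. On the other hand, ours needs only sum and max aggregation and can run in a constant number of registers per vertex.

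The tools in the three steps are known. Trimming is a fractional form of the doubling used in distributed set cover~\cite{gmrv}. The one-step inequality for the descent is that of mirror descent under relative smoothness~\cite{bdx,bbt,lfn}. Bounding weights from below to follow a changing comparator is from Herbster and Warmuth~\cite{hw}, and Gupta, Kehne and Levin~\cite{gkl} pair a KL potential with a coverage potential in online set cover. The rounding combines gradual rounding, as in \cite{dkm,faour}, with the small-bias spaces of Naor and Naor~\cite{nn}, which fool functions of small Fourier $\ell_1$-norm. What is new is the combination: trimming gives the objective the same constant smoothness at every price, so the descent can be carried across prices and charged to the optimal relays as in Chv\'atal's analysis (Lemma~\ref{lem:budget}).

\section{Conclusion}
At the two-hop horizon, a narrow GNN needs polynomial depth to reproduce the greedy's choices but only polylogarithmic depth to match its $1+\ln\Delta_2$ guarantee, with or without costs. These results are asymptotic. The constants are large, and we claim no gain at the degrees found in the experiments of \cite{source}. We have not shown that depth $\log^2\Delta$ is necessary. It also remains open whether a deterministic network can reach that depth at constant width, and whether the additive $\eps$ over $\HH(\Delta_2)$ can be removed.

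\appendix
\section*{Supplement}

\section{Proof of the simulation barrier}
Suppose $8T^2b\le\Delta$. Put $\ell=2T+2$ and $\Gamma=Tb+1$, so that $\Gamma\ell\le\Delta$.

\paragraph{Instances.} Take $\Gamma$ disjoint paths $t_0,x_1,t_1,x_2,\dots,x_\ell,t_\ell$ and join every $x_j$ to the center. All costs and willingness values are equal, and the center's ports decrease along each path. On each path, $t_0$ may be present or deleted, and all other ports stay fixed. This gives $2^\Gamma$ instances of maximum degree at most $\Delta$.

\paragraph{The greedy's output.} The paths share no terminals, so $\mathcal G$ treats them independently. If $t_0$ is present, it selects $x_1,x_3,\dots,x_{\ell-1}$ and then $x_\ell$. If $t_0$ is absent, it selects exactly $x_2,x_4,\dots,x_\ell$. Hence $x_{\ell-1}$ is selected if and only if $t_0$ is present.

\paragraph{Indistinguishability.} The center's states after $0,\dots,T-1$ layers take $Tb<\Gamma$ bits in total, so two different instances give the same sequence of states. Fix a path on which they differ. We claim that for $j\le T$, every vertex more than $j$ steps to the right of $x_1$ has the same state in both instances after $j$ layers. This holds for $j=0$. It passes from $j-1$ to $j$ because such a vertex hears only from the center and from vertices more than $j-1$ steps to the right of $x_1$. Since $x_{\ell-1}$ is $4T>T$ steps from $x_1$, it makes the same decision in both instances, a contradiction.\hfill$\square$

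\section{Proof of the constructive guarantees}

\subsection{Model of computation}\label{sec:model}
As in \cite{source}, a layer performs
\[
h_u\leftarrow\mathrm{UPD}\Big(h_u,\ \bigoplus_{u'\in N(u)}\mathrm{MSG}(h_u,h_{u'},p_{uu'})\Big),\qquad \bigoplus\in\Big\{\sum,\max\Big\},
\]
where $p_{uu'}$ is the sender's port, and MSG and UPD are ReLU networks with rational weights. The weights may depend on the layer, $\Delta$, $c_{\max}$ and $\eps$, but not on the instance. At width $O(\omega)$, our MSG and UPD networks have $O(\omega)$ units per internal layer. Messages are gated by type, so only center--candidate and candidate--terminal edges are used. After one layer each candidate knows $\port(x)\in\{1,\dots,D\}$, the center's port for it, and these numbers are distinct.

\paragraph{Arithmetic.} Consider a straight-line program on $O(1)$ integer registers of $O(L)$ bits, with constants, additions, subtractions, comparisons and conditional copies. It is a ReLU network of constant width with $O(1)$ layers per instruction. Indeed, $[a>a']=\ReLU(a-a')-\ReLU(a-a'-1)$, and a bit $\theta$ gates a value $0\le a\le A$ through $\ReLU(a-A(1-\theta))$.

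Comparisons with powers of two extract bits. Hence $L^{O(1)}$ instructions suffice for integer multiplication and division and for multiplication in $\mathbb F_{2^{L+1}}$. Reals are stored in fixed point. For $0\le y\le D^{O(1)}$, we obtain $e^{-y}$ within any prescribed inverse power of $D$ by squaring $1-y/2^j$ a total of $j=O(L)$ times with $O(L)$ guard bits. Logarithms follow by bisection. The prices $\lambda_i$ are rationals with $O(L)$-bit numerators and denominators, so comparisons involving them are exact. All this arithmetic takes place in UPD; our messages are only gated copies.

\subsection{The three per-round lemmas}
Put $C=\sum_xc(x)$. Then
\begin{equation}\label{eq:C}
\Delta_2\le D,\qquad c_{\max}\le D,\qquad C\le D^3\,\opt ,
\end{equation}
the last because $C\le D^2$ and $\opt\ge1$. Fix a round, with price $\lambda$ and uncovered set $U$.

\begin{lemma}[trimming]\label{lem:trim}
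After step (i), $\sum_{t\in\cov(x)}w_t\le16c(x)$ for every candidate $x$. Moreover, for every $z\ge0$,
\[
c\cdot s+\lambda\sum_{t\in U}e^{-s(t)-z(t)}\ \le\ \zeta C+\sum_{t\in U}\Big(\frac{\lambda-w_t}2+w_te^{-z(t)}\Big).
\]
\end{lemma}
\begin{proof}
The set of open terminals only shrinks. A candidate overloaded at the end was therefore overloaded in every iteration and has $s_x=2$. It then covers no open terminal, a contradiction. Since $w_t\le\lambda$ for open terminals and $w_t=0$ otherwise, the first claim follows.

Doubling $s_x$ costs $c(x)s_x$, which is at most $\lambda s_x/16$ for each open terminal that $x$ covers. So an iteration costs at most $\lambda/16$ times the total increase in load of the terminals open at its start. The load of an open terminal is below $2$ before the iteration and below $4$ after it. Thus, for the final $s$,
\[
c\cdot s\le\zeta C+\frac\lambda{16}\sum_{t\in U}\min\{s(t),4\}.
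\]
Now compare the two sides terminal by terminal. If $t$ is open at the end, then $\lambda e^{-s(t)-z(t)}=w_te^{-z(t)}$. Also $\lambda s(t)/16\le(\lambda-w_t)/2$, because $y/8\le1-e^{-y}$ on $[0,2]$. If $t$ is not open, it contributes at most $\lambda(1/4+e^{-2})\le\lambda/2$ on the left and $\lambda/2$ on the right.
\end{proof}

Define the objective of the round and a cost-weighted KL divergence by
\[
f(z)=c\cdot z+\sum_{t\in U}w_te^{-z(t)},\qquad
V(u,z)=\sum_xc(x)\Big(u_x\ln\frac{u_x}{z_x}-u_x+z_x\Big).
\]

\begin{lemma}[warm-started descent]\label{lem:descent}
For every $u\in\mathcal Z$,
\[
f(z^i)\le f(u)+\rho_i(u)+\zeta C,\qquad\text{where}\quad \rho_i(u)=\frac6K\big(V(u,z^{i-1})-V(u,z^i)\big).
\]
\end{lemma}
\begin{proof}
\emph{Smoothness.} The function $f$ is convex. For $z>0$ and any vector $y$, Cauchy--Schwarz gives $y(t)^2\le z(t)\sum_{x:\,t\in\cov(x)}y_x^2/z_x$. Using $z(t)e^{-z(t)}\le1/e$ and Lemma~\ref{lem:trim},
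\[
y^\top\nabla^2f(z)\,y=\sum_tw_te^{-z(t)}y(t)^2
\le\frac1e\sum_x\frac{y_x^2}{z_x}\sum_{t\in\cov(x)}w_t
\le6\sum_xc(x)\frac{y_x^2}{z_x}.
\]
The last sum is the Hessian form of $h(z)=\sum_xc(x)(z_x\ln z_x-z_x)$, whose Bregman divergence is $V$. So $6h-f$ is convex, that is,
\begin{equation}\label{eq:smooth}
f(z')\le f(z)+\nabla f(z)\cdot(z'-z)+6V(z',z)\qquad(z,z'>0).
\end{equation}

\emph{One exact step.} Since $\partial_xf=c(x)(1-a_x)$, the point $z^+$ of \eqref{eq:update} minimizes $\nabla f(z)\cdot u+6V(u,z)$ over $u\in\mathcal Z$. Its first-order optimality condition reads
\[
\nabla f(z)\cdot z^++6V(z^+,z)\le\nabla f(z)\cdot u+6V(u,z)-6V(u,z^+)\qquad(u\in\mathcal Z).
\]
Combining this with \eqref{eq:smooth} and the convexity of $f$ gives
\begin{equation}\label{eq:step}
f(z^+)\le f(u)+6V(u,z)-6V(u,z^+).
\end{equation}
Taking $u=z$ shows $f(z^+)\le f(z)$.

\emph{Stored steps.} On $\mathcal Z$ we have $0\le a_x\le16$, so $|\partial_xf|\le16c(x)$. Also $|\partial V(u,z)/\partial z_x|=c(x)|1-u_x/z_x|\le c(x)/\zeta$. With the stored iterate in place of $z^+$, inequality \eqref{eq:step} therefore holds up to $(16+6/\zeta)\iota C$, and $f$ increases by at most $16\iota C$ per step. So $f(z^i)$ exceeds the average of $f$ over the $K$ new iterates by at most $16K\iota C$. Averaging \eqref{eq:step} over the steps proves the lemma, since $(16+6/\zeta+16K)\iota\le\zeta$.
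\end{proof}

For $q\in[0,1]^{N_1}$ let
\[
\Phi_i(q)=c\cdot q+\lambda_i\sum_{t\in U_{i-1}}\ \prod_{x:\,t\in\cov(x)}(1-q_x).
\]
At the indicator vector of $M_i$ this equals $c(M_i)+\lambda_i|U_i|$. Define the \emph{rounding loss}
\[
\xi_i=c(M_i)+\lambda_i|U_i|-\Phi_i(q^i).
\]
Put $\beta=\eps/(16JR(L+2))=\Theta(L^{-3})$.

\begin{lemma}[center-coordinated rounding]\label{lem:round}
For $1\le\omega\le L^8$, a deterministic network of width $O(\omega)$ and depth $O(L^9/\omega)$ computes $M_i$ with $\xi_i\le4J\beta\lambda_i|U_{i-1}|$.
\end{lemma}
\begin{proof}
\emph{Sign patterns.} Let $\Lambda=\ln(1/\beta)$ and $\kappa=\lceil6(\Lambda+1)\rceil=O(\log(L+1))$. We first fix a multiset $\Sigma$ of $O(L^8)$ sign vectors such that, for uniform $\sigma\in\Sigma$,
\begin{equation}\label{eq:bias}
\mathbb E\,\sigma_x=0\quad\text{for all }x,\qquad
\Big|\mathbb E\prod_{x\in I}\sigma_x\Big|\le\beta\quad\text{whenever }1\le|I|\le\kappa .
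\end{equation}
View $p=\port(x)$ as a nonzero element of $\mathbb F_{2^{L+1}}$, and let $\pi_x=(p,p^2,\dots,p^\kappa)\in\mathbb F_2^\nu$, where $\nu=\kappa(L+1)$. By Vandermonde's determinant, any nonempty set of at most $\kappa$ of these vectors has nonzero sum.

Draw $\lceil2(\nu+1)/\beta^2\rceil$ independent uniform vectors $\alpha\in\mathbb F_2^\nu$. For a fixed $\pi\ne0$, Hoeffding's inequality shows that the average of $(-1)^{\langle\alpha,\pi\rangle}$ exceeds $\beta$ in absolute value with probability at most $2e^{-\nu-1}$. By a union bound, some draw has all these averages at most $\beta$ in absolute value. Fix that draw. For each $\alpha$ in it, put $\sigma_x=(-1)^{\langle\alpha,\pi_x\rangle}$ and its negation into $\Sigma$. Then \eqref{eq:bias} holds and $|\Sigma|=O(L^7\log(L+1))$. With $\alpha$ stored in the weights, a candidate computes $\sigma_x$ in $O(1)$ registers, one power of $p$ at a time.

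\emph{Removing one bit.} Start from $q=q^i$ and take $j=J,\dots,1$ in turn. At step $j$, all $q_x$ are multiples of $2^{-j}$. Let $d_x=2^{-j}$ if $q_x$ is an odd multiple, and $d_x=0$ otherwise. Put $q^\sigma_x=q_x+\sigma_xd_x$. Since $d_x\le\min\{q_x,1-q_x\}$, this is a multiple of $2^{1-j}$ in $[0,1]$. We claim that
\begin{equation}\label{eq:bit}
\mathbb E\,\Phi_i(q^\sigma)\le\Phi_i(q)+3\beta\lambda|U|.
\end{equation}

The linear term is unchanged in expectation. For the products, let $X$ be any set of candidates with $\sum_{x\in X}q_x\le\Lambda+1$, and expand
\[
\prod_{x\in X}(1-q_x^\sigma)=\sum_{I\subseteq X}(-1)^{|I|}\,\theta_I\prod_{x\in I}\sigma_x,\qquad
\theta_I=\prod_{x\in I}d_x\prod_{x\in X\setminus I}(1-q_x).
\]
Since $d_x\le q_x$, the coefficient $\theta_I$ is at most the probability that independent sampling from $X$ with probabilities $q$ returns exactly $I$. Therefore
\[
\sum_I\theta_I\le1,\qquad
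\sum_{|I|\ge\kappa}\theta_I\le\frac{(\Lambda+1)^\kappa}{\kappa!}\le\Big(\frac{e(\Lambda+1)}\kappa\Big)^\kappa\le2^{-\kappa}\le\beta .
\]
With \eqref{eq:bias}, this gives $\mathbb E\prod_X(1-q_x^\sigma)\le\prod_X(1-q_x)+2\beta$.

If a terminal has $q(t)\le\Lambda+1$, take $X$ to be all candidates covering it. Otherwise take a subset $X$ of them with $\Lambda\le\sum_Xq_x\le\Lambda+1$. Dropping the other factors can only increase the product, and $\prod_X(1-q_x)\le e^{-\Lambda}=\beta$. So in this case the expected product is at most $3\beta$. This proves \eqref{eq:bit}.

\emph{Choosing the pattern.} Each terminal finds its cheapest covering candidate, with ties broken by port, in one max-aggregation. Call this candidate its \emph{parent}. One pattern $\sigma$ is evaluated in three layers.
\begin{enumerate}
\item Each candidate sends an approximation of $-\ln(1-q_x^\sigma)$, or a large multiple of $L$ if $q_x^\sigma=1$. Each $t\in U$ sums these values and exponentiates, obtaining its product within $\beta/2$.
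\item Each candidate sums the products of the terminals whose parent it is. The message function tests equality of ports.
\item The center sums these values, and the values $c(x)q_x^\sigma$, over all candidates.
\end{enumerate}
The center thus knows $\Phi_i(q^\sigma)$ within $\beta\lambda|U|/2$.

Patterns are evaluated in batches of $\omega$. After each batch the center announces whether it contained a new best pattern, and which one, and each candidate stores the corresponding $q_x^\sigma$. By \eqref{eq:bit}, the best estimated pattern raises $\Phi_i$ by at most $4\beta\lambda|U|$. After $J$ steps $q$ is integral, and it defines $M_i$. The depth is $O(J\lceil|\Sigma|/\omega\rceil)=O(L^9/\omega)$.
\end{proof}

\subsection{Composition, correctness, and the approximation bound}
Let
\[
\Psi_i=\sum_{j\le i}c(M_j)+\lambda_i|U_i|
\]
be the amount spent so far plus the current price of the uncovered terminals. Since $\lambda_R\ge c_{\max}$, the selector's output costs at most $\Psi_R$.

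\begin{lemma}[budget]\label{lem:budget}
Assume \eqref{eq:C}. Whatever sets $M_i$ the rounding returns, for every $0\le n\le R$,
\[
\Psi_n\le\big(\HH(\Delta_2)+\eps/2\big)\opt+\sum_{i\le n}\xi_i .
\]
\end{lemma}
\begin{proof}
\emph{One round.} Apply \eqref{eq:q}, Lemma~\ref{lem:trim} and Lemma~\ref{lem:descent} in this order. For every $u\in\mathcal Z$,
\begin{align}
\Phi_i(q^i)&\le\zeta C+c\cdot(s+z^i)+\lambda_i\sum_{t\in U_{i-1}}e^{-s(t)-z^i(t)}\notag\\
&\le2\zeta C+f(z^i)+\sum_{t\in U_{i-1}}\frac{\lambda_i-w_t}2\notag\\
&\le3\zeta C+\rho_i(u)+c\cdot u+\lambda_i\sum_{t\in U_{i-1}}\max\Big\{\frac12,\,e^{-u(t)}\Big\}.\label{eq:round}
\end{align}
The last line also uses $0\le w_t\le\lambda_i$.

\emph{The comparator.} Fix an optimal cover $M^*$ and partition $N_2$ into sets $P_x\subseteq\cov(x)$ for $x\in M^*$. Put $k=\Delta_2$, $m=\min\{Q,k\}$ and $n_i(x)=|P_x\cap U_{i-1}|$. For $x\in M^*$, classify the rounds and define a rate $r_i(x)$ as follows:
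\[
r_i(x)=\begin{cases}
0&\text{if }\lambda_i\le c(x)/k\quad(\emph{early}),\\
\ln(1+\delta)&\text{if }c(x)/k<\lambda_i\le c(x)/m\quad(\emph{middle}),\\
0&\text{if }\lambda_i>c(x)/m\text{ and }n_i(x)\lambda_i\le(1+2\gamma)c(x)\quad(\emph{late, light}),\\
\gamma&\text{if }\lambda_i>c(x)/m\text{ and }n_i(x)\lambda_i>(1+2\gamma)c(x)\quad(\emph{late, heavy}).
\end{cases}
\]
Set $r_i(x)=0$ for $x\notin M^*$, and let $u^i_x=\zeta+r_i(x)$. Then $u^i\in\mathcal Z$. The comparator appears only in the analysis, so it may depend on the run.

For $t\in P_x$ we have $\max\{1/2,e^{-u^i(t)}\}\le e^{-r_i(x)}$, since $r_i(x)\le\ln2$. Also $\Psi_i-\Psi_{i-1}=\xi_i+\Phi_i(q^i)-\lambda_{i-1}|U_{i-1}|$. So \eqref{eq:round} gives
\begin{equation}\label{eq:inc}
\Psi_i-\Psi_{i-1}\le\xi_i+4\zeta C+\rho_i(u^i)+\sum_{x\in M^*}g_i(x),
\end{equation}
where
\[
g_i(x)=c(x)r_i(x)+n_i(x)\big(\lambda_ie^{-r_i(x)}-\lambda_{i-1}\big).
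\]

\emph{The charge to one optimal relay.} Fix $x\in M^*$, and write $c=c(x)$ and $c'=(1+2\gamma)c$. We bound the share $|P_x|\lambda_0$ of $\Psi_0$ plus $\sum_{i\le n}g_i(x)$. All the upper bounds on individual terms below are nonnegative, so the total applies to every $n$.
\begin{itemize}
\item In an early round, $g_i\le k(\lambda_i-\lambda_{i-1})$. Together with $|P_x|\lambda_0\le k\lambda_0$, these terms telescope to at most $c$. If there is no early round, use $k\lambda_0\le1\le c$.
\item In a middle round, $g_i=c\ln(1+\delta)$. There are at most $1+\ln(k/m)/\ln(1+\delta)$ such rounds, and they contribute at most $c(\ln(k/m)+\delta)$.
\item In a heavy round, use $e^{-\gamma}-\frac1{1+\delta}\le-\gamma+\frac{\gamma^2}2+\delta=-\gamma(1-\gamma)$. This gives $g_i\le c\gamma-c'\gamma(1-\gamma)\le0$.
\item In a light round, the integer $n_i(x)$ is at most $\lfloor c'/\lambda_i\rfloor$, so $g_i\le\int_{\lambda_{i-1}}^{\lambda_i}\lfloor c'/y\rfloor\,dy$. Every late round has $\lambda_{i-1}>c/(m(1+\delta))$. Hence the light rounds contribute at most
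\[
\int_{c/(m(1+\delta))}^{c'/m}\frac{c'}y\,dy+\sum_{j=1}^{m-1}j\Big(\frac{c'}j-\frac{c'}{j+1}\Big)\le c'\big(3\gamma+\HH(m)-1\big).
\]
\end{itemize}
Since $\delta\le\gamma\le1/6$, these bounds add up to at most $c\,(\HH(m)+\ln(k/m)+5\gamma\HH(m))$. Here $5\gamma\HH(m)\le5\gamma Q=1/Q$. Also $\HH(m)+\ln(k/m)\le\HH(k)+1/Q$. This is trivial if $m=k$, and otherwise it follows from $\HH(k)-\HH(Q)\ge\ln\frac{k+1}{Q+1}$. Summing over $M^*$,
\begin{equation}\label{eq:charge}
\Psi_0+\sum_{i\le n}\sum_{x\in M^*}g_i(x)\le\big(\HH(k)+2/Q\big)\opt .
\end{equation}

\emph{The descent error.} By the definition of $V$,
\[
\sum_{i\le n}\rho_i(u^i)=\frac6K\sum_xc(x)\Big(z^0_x-z^n_x+\sum_{i\le n}\big(\zeta+r_i(x)\big)\ln\frac{z^i_x}{z^{i-1}_x}\Big).
\]
We have $z_x^0\le z_x^n$. Over any interval of rounds the logarithms telescope to at most $\ln(1/\zeta)\le K/6$; this is where the warm start is used. So the $\zeta$ terms contribute at most $\zeta C$. Likewise, a maximal run of consecutive rounds in which $x$ has the same rate $r$ contributes at most $c(x)r$.

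Each $x\in M^*$ has at most one run of middle rounds. To count heavy runs, note that $n_i(x)$ never increases while $\lambda_i$ does. So $n_i(x)$ strictly decreases whenever a heavy round is followed by a light one. In a light round, $n_i(x)<(1+2\gamma)m\le2Q$. Thus at most $2Q$ heavy runs are followed by a light round, and there are at most $2Q+1$ heavy runs in all. The rates of all runs of $x$ sum to at most $(2Q+2)\gamma\le1/Q$. Hence
\begin{equation}\label{eq:regret}
\sum_{i\le n}\rho_i(u^i)\le\zeta C+\opt/Q .
\end{equation}

\emph{Total.} Sum \eqref{eq:inc} over $i\le n$ and insert \eqref{eq:charge} and \eqref{eq:regret}. The remaining terms add up to at most $(4R+1)\zeta C\le5R\zeta D^3\opt\le\opt/Q$. The lemma follows because $4/Q\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Approximation.} Put $A=\HH(\Delta_2)+\eps$, so that $A\le L+2$. We show $\Psi_n\le A\,\opt$ by induction on $n$. The case $n=0$ is given by Lemma~\ref{lem:budget}. Suppose the bound holds before round $n$. By Lemma~\ref{lem:round} and $\lambda_i\le2\lambda_{i-1}$, for every $i\le n$,
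\[
\xi_i\le8J\beta\,\Psi_{i-1}\le8J\beta(L+2)\,\opt=\frac{\eps}{2R}\,\opt .
\]
Lemma~\ref{lem:budget} then gives $\Psi_n\le A\,\opt$. The output is an MPR set of cost at most $\Psi_R$.

The sequence $\HH(k)-\ln k$ is decreasing and $\HH(2)+1/6<1+\ln2$. So $A\le1+\ln\Delta_2$ whenever $\Delta_2\ge2$. For $\Delta_2=1$ the selector is optimal.

\emph{Depth and width.} An iteration of trimming or descent takes two sum-aggregations, one at the terminals and one at the candidates, followed by the arithmetic of Section~\ref{sec:model}. So steps (i) and (ii) take $O(L)$ layers and $O(1)$ channels. Step (iii) takes $O(L^9/\omega)$ layers and $O(\omega)$ channels. Between rounds, a vertex keeps only its type, cost, port, parent, value $z_x$, and one bit saying whether it is selected or covered. In the last step each uncovered terminal signals its parent. The $R=O(L)$ rounds give total depth $O(L^{10}/\omega)$.

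\emph{Precision and locality.} Every aggregate has at most $D$ terms, each of magnitude $D^{O(1)}$ and needed to accuracy $D^{-O(1)}$. So $O(L)$ bits suffice. Every message travels along an edge of the two-hop ball.
\end{proof}

\subsection{The randomized selector}
\begin{proof}[Proof of Theorem~\ref{thm:rand}]
In step (iii), each candidate compares a fresh uniform $J$-bit integer with $2^Jq^i_x$. By independence, the conditional expectation of $c(M_i)+\lambda_i|U_i|$ given the past is $\Phi_i(q^i)$. Hence $\mathbb E\,\xi_i=0$. Lemma~\ref{lem:budget} holds for every outcome, so
\[
\mathbb E\,\Psi_R\le(\HH(\Delta_2)+\eps/2)\,\opt .
\]
Step (iii) now takes $O(1)$ layers and channels, so the total depth is $O(L^2)$ at width $O(1)$. The comparison with $1+\ln\Delta_2$ is as before. This proves (a).

For (b), round $D$ up to a power of two, discard empty sets, and omit the special treatment of $\Delta_2\le1$. The randomized selector then uses neither the center nor distinct identifiers, since a terminal can break ties among its cheapest candidates by its own ports. Lemmas~\ref{lem:trim}, \ref{lem:descent} and~\ref{lem:budget} use no bound on the size of the instance other than \eqref{eq:C}. That condition still holds: $|N_2|\le D\,\opt$ and $|N_1|\le D|N_2|$ give $C\le D^3\opt$. Every message has $O(\log D)$ bits. For dominating set, each node plays both the candidate for its closed neighborhood and its own terminal, and $k\le\Delta+1$.
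\end{proof}

\end{document}
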